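# Analytic Activations Reduce the Dimension to Its Logarithm in Uniform Convergence of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the activation function governs the cost of estimating a deep neural network (DNN) in the uniform norm. We study networks of fixed depth, arbitrary width and bounded weight norms on the $d$-dimensional cube or ball, and let $d$ grow with the sample size $n$. For SiLU, Mish, the tanh form of GELU, sigmoid and tanh, the minimax risk is $n^{-\Theta(1/d_n)}$ with $d_n=\log(e+d/\log n)$, for all $n$ and $d$. Least squares attains this rate, and adaptive sampling can change only the constants. Accuracy $\varepsilon$ in high dimension therefore costs $d^{\Theta(\log(1/\varepsilon))}$ samples, against $e^{\Omega(d)}$ for ReLU. A Lipschitz activation admits such an upper bound if and only if it is analytic with bounded derivative in a strip, so infinite differentiability is not enough. On the ball we also find the exact limit of the minimax risk when $n=d^{\alpha}$ for non-integer $\alpha>2$. It is a step function of $\alpha$, and we compute its geometric rate of decay at every depth.

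## 1 Introduction

Networks with bounded weight norms can be estimated in $L^2(P)$ from a number of samples that is free of the width and grows only logarithmically with the input dimension $d$ [BM02]. Uniform guarantees are needed once a fitted network is maximized or evaluated at unusual inputs, and they are much harder to obtain. The results of [SZ24, Ima23, Pen26] concern ReLU networks in fixed dimension.

Ding, Li, Liu and Xue [DLLX26] proposed that smooth activations mitigate the curse of dimensionality in uniform convergence. Their method is to interpolate between the $L^2$ error and Hölder norms of high order. However, their estimator is constrained by bounds on derivatives of every order, their constants depend on $d$ in an unspecified way, and their lower bound concerns one particular ReLU estimator. The underlying question is thus still open: how many samples does uniform accuracy cost as $d$ grows, and how does the answer depend on the activation?

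Most known results in high dimension are negative. Exponentially many samples are needed for ReLU networks [BGV23, DM23] and for ridge functions of finite smoothness [MUV15, DoM21]. Positive results cover random targets [DM23], and exact evaluations of functions whose derivatives of all orders share a common bound [Vyb14].

The closest work is that of Zaitseva, Malykhin and Ryutin [ZMR22]. They use analytic continuation to recover a single analytic ridge function on the ball from adaptively chosen, very accurate evaluations. Averaging turns their result into a bound of $d^{O(\log(d/\varepsilon))}$ noisy queries. They also note that an analytic ridge function of oscillation $\varepsilon$ can vary by as little as $d^{-c\log(1/\varepsilon)}$ on most of the ball. Their algorithm locates the one ridge direction, so it does not apply to wide or deep networks, or to random designs.

We make three contributions.

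- **The minimax rate in every dimension.** For the activations used in [DLLX26], Theorem 5.3 shows that the minimax uniform risk is $n^{-\Theta(1/d_n)}$, where
$$d_n=\log\bigl(e+d/\log n\bigr).$$
The constants do not depend on $d$ or on the width. Theorem 5.2 proves the upper bound for least-squares, Huber, quantile and logistic regression, with constraints on the weight norms only.

- **A characterization of the activations.** Theorem 3.2 shows that a rate $n^{-c/\log(ed)}$ is attainable exactly when the activation is analytic with bounded derivative in a strip. Some $C^\infty$ activations need exponentially many samples, just as ReLU does.

- **The exact high-dimensional risk.** On the ball, Theorem 5.4 gives the limit of the minimax risk, including its constant, when $\log n/\log d$ tends to a non-integer larger than $2$. Theorem 4.4 computes the decay of these limits from a one-dimensional recursion over the layers. Together they give the sharp constant in the exponent of the sample complexity.

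Section 2 defines the networks, and Section 3 treats non-analytic activations. Section 4 develops the analytic tools, Section 5 states the statistical results, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

Throughout, $\Omega$ is either the cube $[-1,1]^d$ or the closed Euclidean unit ball. We write $\|\cdot\|$ for the norm with unit ball $\Omega$, $\|w\|_*=\sup_{x\in\Omega}|w\cdot x|$ for its dual, and $|x|$ for the Euclidean norm. The uniform norm on $\Omega$ is $\|f\|_\infty$, the derivative in direction $v$ is $\partial_v$, and $S_y=\{z\in\mathbb C:|\operatorname{Im}z|<y\}$. We always take $n\ge2$. Constants $c,C>0$ may change from line to line. They depend on the activation, the depth, the norm bound and the constants in the assumptions, but never on $n$, $d$ or the width.

## 2 Norm-Bounded Deep Neural Networks

### 2.1 Activation Functions

The activation $\sigma:\mathbb R\to\mathbb R$ is always Lipschitz and not affine.

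**Definition 2.1.** The activation is *uniformly analytic* if it extends holomorphically to some strip $S_a$ on which $\sigma'$ is bounded. It is of *meromorphic type* if:

- it extends meromorphically to $\mathbb C$ and has at least one pole;
- there are real affine functions $\ell_\pm$ such that, in every horizontal strip, $\sigma(z)-\ell_\pm(z)$ tends to zero uniformly and exponentially fast as $\operatorname{Re}z\to\pm\infty$.

An activation of meromorphic type has finitely many poles in each strip and is uniformly analytic. We write $a_\sigma>0$ for the least distance from a pole to the real axis. Examples are the sigmoid and SiLU ($a_\sigma=\pi$), tanh ($a_\sigma=\pi/2$), the tanh form of GELU, and
$$\mathrm{Mish}(z)=z\,\frac{(1+e^z)^2-1}{(1+e^z)^2+1}\qquad(a_\sigma=3\pi/4).$$
Softplus and the exact GELU are uniformly analytic but not of meromorphic type.

### 2.2 Mathematical Formulation

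Put $\sigma_b(t)=\sigma(b+t)-\sigma(b)$. Fix a depth $D\ge1$, a norm bound $R>0$ and $\kappa\in\{0,1\}$.

**Definition 2.2 (Norm-bounded DNN).** Let $\mathcal U_0=\{x\mapsto w\cdot x:\|w\|_*\le1\}$ and
$$\mathcal U_l=\Bigl\{\kappa u_0+\sum_{j=1}^W\beta_j\,\sigma_{b_j}(Ru_j):\ W\ge1,\ \sum_j|\beta_j|\le1,\ b_j\in\mathbb R,\ u_0,\dots,u_W\in\mathcal U_{l-1}\Bigr\}.$$
The network class is $\mathcal F=\{\beta+u:|\beta|\le1,\ u\in\mathcal U_D\}$.

For $\kappa=0$ these are the feedforward networks with $D$ hidden layers, arbitrary widths and biases, and $|f(0)|\le1$, under three norm constraints. First-layer rows have dual norm at most $R$, later hidden rows have $\ell_1$ norm at most $R$, and the output row has $\ell_1$ norm at most $1$. Taking $\kappa=1$ adds skip connections and enlarges the class.

Let $\mathcal G$ be the closure in $C[-1,1]$ of the class $\mathcal F$ for $d=1$. Three facts follow by induction on the layers.

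- **(F1)** The sets $\mathcal U_l$, $\mathcal F$ and $\mathcal G$ are convex and symmetric, and $\mathcal G$ is compact.
- **(F2)** If $f\in\mathcal F$ and $x\in\Omega$, then $t\mapsto f(tx)$ lies in $\mathcal G$. If $g\in\mathcal G$ and $\|w\|_*\le1$, then $g_w(x)=g(w\cdot x)$ lies in the uniform closure of $\mathcal F$.
- **(F3)** If $d=1$, $u\in\mathcal U_l$ and $s\in\mathbb R$, then $u(\cdot+s)-u(s)\in\mathcal U_l$.

In the basic model we observe $Y_i=f_0(X_i)+\xi_i$ for $i\le n$, with independent standard normal errors and $X_i$ i.i.d. uniform on $\Omega$. The minimax risk is
$$\mathcal R(n,d)=\inf_{\hat f}\sup_{f_0\in\mathcal F}\mathbb E\|\hat f-f_0\|_\infty .$$
We write $\mathcal R_{\rm act}(n,d)\le\mathcal R(n,d)$ for the minimax risk when the statistician may choose each $X_i\in\Omega$ using earlier observations and independent randomness.

## 3 Limitations of Non-Analytic Activations

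The first result bounds the risk from below by the error of polynomial approximation to the activation,
$$E_k(\sigma)=\sup_{b\in\mathbb R}\ \inf_{\deg p\le k}\ \max_{|t|\le R}|\sigma(b+t)-p(t)|.$$

**Theorem 3.1.** There is $c>0$ for which the following hold.

(a) For every integer $k\ge1$, $\ \liminf_{d\to\infty}\mathcal R_{\rm act}(d^k,d)\ge cE_k(\sigma)$.

(b) If $\sigma$ agrees with a polynomial on some open interval, then $\mathcal R_{\rm act}(n,d)\ge c$ whenever $n\le ce^{cd}$.

Part (b) extends the known obstruction for ReLU [DM23]. It covers leaky ReLU and ELU. It also covers the $C^\infty$ activation $x\psi(x)$, where $\psi$ is a smooth step that agrees with the Heaviside function outside $[-1,1]$. Part (a) shows that no non-affine activation permits consistency from polynomially many samples. It also gives the necessity in the next theorem.

**Theorem 3.2.** Fix $D$, $R$, $\kappa$ and either domain. The following are equivalent.

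(i) The activation $\sigma$ is uniformly analytic.

(ii) There are $c,C>0$ such that $\mathcal R(n,d)\le Cn^{-c/\log(ed)}$ for all $n$ and $d$.

(iii) There are $c,C>0$ such that $\mathcal R_{\rm act}(n,d)\le Cn^{-c/\log(ed)}$ for all $n$ and $d$.

## 4 Theoretical Properties of Analytic DNNs

In Sections 4 and 5, $\sigma$ is uniformly analytic.

### 4.1 Derivative Bounds

For $0<\rho\le1\le M$, define
$$\mathcal A(\rho,M)=\bigl\{f\in C^\infty(\Omega):|\partial_v^kf(x)|\le Mk!\,\rho^{-k}\text{ for all }k\ge0\text{ and }x,v\in\Omega\bigr\}.$$

**Proposition 4.1.** There are $\rho$ and $M$, depending only on $(\sigma,D,R)$, such that $\mathcal F\subset\mathcal A(\rho,M)$ in every dimension.

Factorial bounds of this kind are imposed in Assumption 5.2 of [DLLX26]. Here they follow from the weight constraints. They pass to uniform limits, so they hold on $\mathcal G$ as well.

### 4.2 An Interpolation Inequality with Logarithmic Dimension

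**Assumption 4.2.** For some $c_P,\tau\in(0,1]$, the covariate distribution $P$ on $\Omega$ satisfies $P\ge c_P\operatorname{Law}(Z+\tau U)$. Here $U$ is uniform on $\Omega$, and $Z$ is an independent random vector in $(1-\tau)\Omega$.

The case $\tau=1$ is the usual lower bound on the density. Small $\tau$ allows an arbitrary distribution perturbed by a little noise, or a design confined to a small part of $\Omega$. No constant below depends on $\tau$.

**Theorem 4.3.** Suppose Assumption 4.2 holds. If $f\in\mathcal A(\rho,1)$ and $\|f\|_{L^1(P)}\le c_P\delta$ with $0<\delta<1$, then
$$\|f\|_\infty\le2\,\delta^{\,c/\mathfrak d},\qquad \mathfrak d=\log\Bigl(e+\frac d{\log(1/\delta)}\Bigr)+\log\frac1\tau,$$
where $c>0$ depends only on $\rho$.

In the Gagliardo–Nirenberg inequality of any fixed order, the corresponding exponent is of order $1/d$. Our proof contracts a measure toward the point of interest and then continues analytically in the contraction parameter. Such reductions to one variable are classical in Remez-type inequalities [BG73, NSV03].

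### 4.3 Networks That Are Flat at the Origin

A random projection of a high-dimensional point is close to zero. The hardest targets are therefore ridge functions whose profiles are flat at zero. Their size is measured by
$$r_k=\max\bigl\{g(1):g\in\mathcal G,\ g(0)=g'(0)=\dots=g^{(k)}(0)=0\bigr\}.\tag{1}$$
This non-increasing sequence depends only on $(\sigma,D,R,\kappa)$.

**Theorem 4.4.** Let $\sigma$ be of meromorphic type and let $\kappa=0$. Then $m(y)=\sup_{x\in\mathbb R}|\operatorname{Im}\sigma(x+iy)|$ is an increasing bijection from $[0,a_\sigma)$ onto $[0,\infty)$. Define
$$y_1=a_\sigma/R,\qquad y_{l+1}=m^{-1}(y_l)/R.$$
Then
$$\lim_{k\to\infty}r_k^{1/k}=\theta:=\tanh\frac{\pi}{4y_D}.$$

With one hidden layer, $\theta$ equals $\tanh(R/4)$ for SiLU, $\tanh(R/3)$ for Mish and $\tanh(R/2)$ for tanh. For deep tanh networks $m(y)=\tan y$, so the recursion is $y_{l+1}=R^{-1}\arctan y_l$.

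## 5 Uniform Convergence of Analytic DNN Estimators

### 5.1 Least Squares, Huber, Quantile and Logistic Regression

Let $(X_i,Y_i)$ be i.i.d. with $X_i\sim P$, and let $\varphi(y,u)$ be a loss. Take $\rho$ and $M$ for which Proposition 4.1 holds.

**Assumption 5.1.**

- **Target.** $f_0\in\mathcal A(\rho,M)$.
- **Loss.** $|\varphi(y,u)-\varphi(y,u')|\le H(y)|u-u'|$ for $|u|,|u'|\le M$, where $\mathbb EH(Y)^2\le C_\varphi$.
- **Curvature.** For some $c_\varphi>0$ and all $f\in\mathcal F$,
$$\mathcal E(f):=\mathbb E\bigl[\varphi(Y,f(X))-\varphi(Y,f_0(X))\bigr]\ge c_\varphi\|f-f_0\|^2_{L^2(P)}.$$

The last two conditions hold for least squares with conditionally centered noise of bounded variance, and for logistic regression. They hold for quantile regression when the conditional density is bounded below near the quantile. They hold for the Huber loss with parameter $t$ when the noise is conditionally symmetric and $\mathbb P(|\xi|\le t/2\mid X)$ is bounded below.

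**Theorem 5.2.** Suppose Assumptions 4.2 and 5.1 hold, and let $2\le N\le n$. Let $\mathcal F_n\subset\mathcal F$ satisfy $\inf_{\mathcal F_n}\mathcal E\le1/N$, and let $\hat f_n\in\mathcal F_n$ minimize $n^{-1}\sum_i\varphi(Y_i,f(X_i))$ over $\mathcal F_n$ to within $1/N$. Then
$$\mathbb E\|\hat f_n-f_0\|_\infty\le C\,N^{-c/(d_N+\log(1/\tau))}.$$

If $f_0\in\mathcal F_n$ and the minimization is exact, we may take $N=n$. The error is controlled on all of $\Omega$, even when the data occupy a small part of it. For analytic targets, this gives the kind of extrapolation that [DLLX26] has to assume in its Higgs boson application.

### 5.2 The Minimax Rate

**Theorem 5.3.** Let $\sigma$ be of meromorphic type. On either domain, for all $n\ge2$ and $d\ge1$,
$$c\,n^{-C/d_n}\le\mathcal R_{\rm act}(n,d)\le\mathcal R(n,d)\le C\,n^{-c/d_n}.$$

Least squares on uniformly sampled covariates is thus optimal up to the constant in the exponent, even among procedures that choose their own design.

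### 5.3 The Exact Risk in High Dimension

**Theorem 5.4.** Let $k\ge1$ be an integer, and let $d\to\infty$ with $\log n/\log d\to\alpha\in(k+1,k+2)$.

(a) On the ball, $\mathcal R(n,d)\to r_k$. The limit is attained by an estimator that is linear in the responses and can be evaluated at a point in $O_k(nd)$ operations.

(b) On either domain, $\liminf\mathcal R_{\rm act}(n,d)\ge r_{k+1}$.

A staircase is known for the $L^2$ risk of kernel methods [GMMM21], where it reflects a limitation of those methods. The staircase here binds every estimator. By part (b), adaptive sampling on the ball gains at most one step.

Let $n(\varepsilon,d)$ be the least $n$ with $\mathcal R(n,d)\le\varepsilon$. Since $\mathcal R$ is non-increasing in $n$, Theorems 5.4 and 4.4 give the following.

**Corollary 5.5.** On the ball, if $k\ge2$ and $r_k<\varepsilon<r_{k-1}$, then $n(\varepsilon,d)=d^{\,k+1+o(1)}$ as $d\to\infty$. Under the conditions of Theorem 4.4, this exponent satisfies
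$$k+1\sim\frac{\log(1/\varepsilon)}{\log\coth(\pi/(4y_D))}\qquad\text{as }\varepsilon\to0.$$

Under the same conditions, part (b) shows that the constant $c$ in the exponent of Theorem 5.2 cannot exceed $\log(1/\theta)$, on either domain. For small $y_D$ this is about $2e^{-\pi/(2y_D)}$. Large weights are therefore very costly for every estimator.

## 6 Conclusion

For norm-bounded deep networks, analyticity of the activation in a strip is exactly the property that makes uniform estimation possible from $d^{O(\log(1/\varepsilon))}$ samples. Standard empirical risk minimizers achieve this bound, and on the ball the optimal risk has an exact limit. Our results hold the depth and the norm bound fixed, and they do not address the computation of empirical risk minimizers. The exact limit on the cube remains open, as does the question of whether least squares attains the sharp exponent of Corollary 5.5.

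## Supplementary Material

Let $L$ be the Lipschitz constant of $\sigma$ or, in the uniformly analytic case, a bound for $|\sigma'|$ on $S_a$. Put $\Lambda=1+LR$. By induction, every $f\in\mathcal F$ is $\Lambda^D$-Lipschitz for $\|\cdot\|$ and bounded by $1+\Lambda^D$ on $\Omega$.

Clipping an estimator at this bound does not increase its loss, and the risk of a clipped estimator is continuous in $f_0$ for the uniform norm. Lower bounds may therefore use targets in the closure of $\mathcal F$.

### S1 Proofs for Section 3

Let $w$ be uniform on the unit sphere when $\Omega$ is the ball, and uniform on $\{\pm1/d\}^d$ when $\Omega$ is the cube. For each $x\in\Omega$, the variable $w\cdot x$ is symmetric, and its even moments are at most those of $N(0,1/d)$. Hence
$$\mathbb E(w\cdot x)^{2j}\le(j/d)^j,\qquad\mathbb P(|w\cdot x|>t)\le2e^{-dt^2/2}.\tag{2}$$
The first lemma uses the standard device of hiding a ridge function in a random direction; compare [MUV15, DoM21, DM23].

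**Lemma S1.** For $g\in\mathcal G$, let $\Delta(g)=\sup_{x\in\Omega}\mathbb E_w\,g(w\cdot x)^2$. Then
$$\mathcal R_{\rm act}(n,d)\ge|g(1)|\bigl(1-\sqrt{n\Delta(g)}\bigr).$$

*Proof.* Fix a sampling rule, and let $P_f$ be the law of the data under target $f$. By the chain rule,
$$\mathrm{KL}(P_0\|P_{\pm g_w})=\tfrac12\,\mathbb E_0\sum_ig(w\cdot X_i)^2 .$$
The average over $w$ is at most $n\Delta(g)/2$, so some $w$ satisfies this bound. For that $w$, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_{g_w},P_{-g_w})\le\sqrt{n\Delta(g)}$.

At a point $x\in\Omega$ with $w\cdot x=1$, the two targets take the values $\pm g(1)$. The two risks therefore sum to at least $2|g(1)|(1-\mathrm{TV})$. ∎

**Lemma S2.** Let $g$ be a uniform limit on $[-1,1]$ of functions in the univariate class $\mathcal U_1$ with $\kappa=0$. There is $\tilde g\in\mathcal G$ with $c|g|\le|\tilde g|\le|g|$ pointwise.

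*Proof.* Choose $b_0$ at which $\sigma$ is differentiable with $\sigma'(b_0)\ne0$. For a small constant $\epsilon\in(0,1]$, the map $\Phi(h)=\sigma_{b_0}(R\epsilon h)$ satisfies $c|h|\le|\Phi(h)|\le|h|$ for $|h|\le LR$. Since $|g|\le LR$, we may take $\tilde g=\Phi^{\circ(D-1)}\circ g$. ∎

**Proof of Theorem 3.1.** Fix $b$ and $k$. Let $E$ be the distance in $C[-1,1]$ from $s\mapsto\sigma_b(Rs)$ to the polynomials of degree at most $k$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-1,1]$ of total variation at most $1$ that annihilates these polynomials and satisfies $\int\sigma_b(Rs)\,\mu(ds)=E$.

(a) Let $\chi$ be a smooth, compactly supported probability density, and put
$$g(t)=\iint\sigma_{b+b'}(Rst)\,\chi(b')\,db'\,\mu(ds).$$
This function is smooth, and its derivatives of orders $0,\dots,k$ vanish at zero. Thus $|g(t)|\le C_{k,\chi}|t|^{k+1}$.

Lemma S2 applies to $g$, and (2) gives $d^k\Delta(\tilde g)\to0$. By Lemma S1, $\liminf_d\mathcal R_{\rm act}(d^k,d)\ge c|g(1)|$. Now let $\chi$ concentrate at zero, so that $g(1)\to E$, and take the supremum over $b$.

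(b) Let $I$ be a maximal open interval on which $\sigma$ equals a given polynomial, and let $k$ be at least its degree. A Lipschitz function that is not affine is not a polynomial, so $I$ has a finite endpoint. Choose $b\in I$ at distance less than $R$ from that endpoint. By maximality, $E>0$.

The function $g(t)=\int\sigma_b(Rst)\,\mu(ds)$ vanishes near zero and has $g(1)=E$. By (2), $\Delta(\tilde g)\le Ce^{-cd}$, and Lemma S1 finishes the proof. ∎

**Proof of Theorem 3.2.** Theorem 5.2, proved below, gives (i)⇒(ii), because $d_n\le C\log(ed)$. The implication (ii)⇒(iii) is immediate.

Assume (iii). Taking $n=d^k$ and applying Theorem 3.1(a) gives $E_k(\sigma)\le Ce^{-ck}$ for all $k\ge1$. We now follow Bernstein's converse theorem, keeping the bounds uniform in $b$.

Let $q_k$ be the best approximation of degree at most $k$ to $s\mapsto\sigma_b(Rs)$ on $[-1,1]$. On that interval, $|q_1|\le2LR$ and $|q_{k+1}-q_k|\le2Ce^{-ck}$. Consider the ellipse with foci $\pm1$ whose semi-axes sum to $e^{c/2}$. Inside it, a polynomial of degree $j$ is bounded by $e^{cj/2}$ times its maximum on $[-1,1]$. So $q_1+\sum_k(q_{k+1}-q_k)$ converges there, with a bound independent of $b$.

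It follows that $\sigma-\sigma(b)$ extends holomorphically to a disc about $b$, with radius and bound independent of $b$. These extensions of $\sigma$ agree on overlaps. Cauchy's estimate then bounds $\sigma'$ on a strip, which is (i). ∎

### S2 Proofs of Proposition 4.1 and Theorem 4.3

Let $\rho=\min\{1,a/(R\Lambda^D)\}$ and $\mathcal T=\{x+iy\in\mathbb C^d:\|y\|<\rho\}$.

**Lemma S3.** For $l\le D$, every $u\in\mathcal U_l$ extends holomorphically to $\mathcal T$. For $z=x+iy\in\mathcal T$ and every bounded random vector $Z\in\mathbb R^d$,
$$|\operatorname{Im}u(z)|\le\Lambda^l\|y\|,\qquad|u(z)|\le\Lambda^l(\|x\|+\|y\|),$$
$$\mathbb E|u(z+Z)-u(z)|\le\Lambda^l\sup_{\|w\|_*\le1}\mathbb E|w\cdot Z|.$$

*Proof.* The claims are clear for $l=0$. If they hold for $l-1$, all arguments of $\sigma$ in layer $l$ lie in $S_a$. On $S_a$, the function $\sigma_b$ is $L$-Lipschitz, vanishes at zero, and is real on the real axis. Each of the three bounds is therefore multiplied by at most $\kappa+LR\le\Lambda$. ∎

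**Proof of Proposition 4.1.** For $x,v\in\Omega$, the function $\zeta\mapsto f(x+\zeta v)$ is holomorphic on $|\zeta|<\rho$ and bounded there by $M=1+3\Lambda^D$. Apply Cauchy's estimates. ∎

**Proof of Theorem 4.3.** *Step 1: reduction to one variable.* By Assumption 4.2, there is $z\in(1-\tau)\Omega$ with $\mathbb E|f(z+\tau U)|\le\delta$. Fix $x\in\Omega$ and put
$$s=\min\Bigl\{\frac12,\frac{\log(1/\delta)}{8d}\Bigr\},\qquad r=\frac{s\tau}2,\qquad X_t=(1-t)\bigl(z+(1-s)\tau U\bigr)+tx .$$
Let $h(t)=\mathbb Ef(X_t)$ for $t\in[0,1]$. Then $h(1)=f(x)$. Since $\|x-X_0\|\le2$, we have $|h^{(k)}|\le k!\,(2/\rho)^k$. So $h$ extends holomorphically to the open $\rho/4$-neighborhood $V$ of $[0,1]$, with $|h|\le2$.

For $0\le t\le r$ we have $\|X_t-z\|\le(1-s)\tau+2t\le\tau$. Thus $X_t$ is uniform on a subset of $z+\tau\Omega$ whose relative volume is $((1-t)(1-s))^d\ge e^{-4sd}\ge\delta^{1/2}$. Hence $|h|\le\delta^{1/2}$ on $[0,r]$.

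*Step 2: propagation of smallness.* Let $G$ be the Green function of $V$, and put
$$\Gamma(\zeta)=\frac1r\int_0^rG(\zeta,t)\,dt .$$
This function is harmonic on $V\setminus[0,r]$ and tends to zero on $\partial V$.

For $t\in[0,1]$, the set $V$ lies in the disc of radius $2$ about $t$, so $G(\zeta,t)\le\log(2/|\zeta-t|)$. Integrating gives $\Gamma\le\log(4e/r)$. Also $\Gamma(1)\ge c_0:=\min_{0\le t\le1/4}G(1,t)>0$, and $c_0$ depends only on $\rho$.

The function
$$\log\frac{|h|}2+\frac{\log(1/\delta)}{2\log(4e/r)}\,\Gamma$$
is subharmonic on $V\setminus[0,r]$, with non-positive upper limits at every boundary point. By the maximum principle it is non-positive at $1$. Since $\log(4e/r)\le7\mathfrak d$, we obtain $|f(x)|\le2\delta^{c_0/(14\mathfrak d)}$. ∎

### S3 Proof of Theorem 4.4

In this proof $d=1$. Constants may depend on the auxiliary choices made below, but not on $k$ or $j$.

*Step 1: the function $m$.* The derivative $\sigma'$, and hence $\operatorname{Im}\sigma$, is bounded on closed substrips of $S_{a_\sigma}$. The three-lines theorem applied to $e^{\pm i\sigma}$ shows that $m$ is convex on $(-a_\sigma,a_\sigma)$. It is even and vanishes at zero. It is positive elsewhere, since $\sigma$ is not constant. It is unbounded, since there is a pole at height $a_\sigma$. This proves the first claim.

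Put $\phi(y)=m(Ry)$ and $y_0=\infty$. Then $y_0>y_1>y_2>\cdots$, and $\phi$ maps $[0,y_l)$ increasingly onto $[0,y_{l-1})$.

*Step 2: the upper bound.* By induction, each $u\in\mathcal U_l$ is holomorphic on $S_{y_l}$, and for $y<y_l$ it satisfies
$$|\operatorname{Im}u(z)|\le\phi^{\circ l}(y),\qquad|u(z)|\le C_y|z|\qquad(z\in S_y).$$
The induction step uses $R\,\phi^{\circ(l-1)}(y)<a_\sigma$.

Let $y<y_D$ and let $g$ attain (1). By Montel's theorem, $g(z)e^{-z^2}$ is holomorphic on $S_y$ and bounded there by a constant independent of $k$. It vanishes to order at least $k+1$ at zero. The map $z\mapsto\tanh(\pi z/(4y))$ sends $S_y$ conformally onto the unit disc, so the Schwarz lemma gives
$$r_k\le C_y\tanh\bigl(\pi/(4y)\bigr)^{k+1}.$$
Letting $y\uparrow y_D$ yields $\limsup r_k^{1/k}\le\theta$.

*Step 3: a network with a pole near height $y_D$.* Fix $y\in(y_D,y_{D-1})$. For $|\operatorname{Im}z|<y_1$ we have
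$$\sup_b|\operatorname{Im}\sigma_b(Rz)|=\phi(|\operatorname{Im}z|).$$
Starting from $z_0=iy$, we can therefore choose $b_1,\dots,b_{D-1}$ so that $z_l=\sigma_{b_l}(Rz_{l-1})$ satisfies $y_{D-l}<|\operatorname{Im}z_l|<y_{D-l-1}$.

Let $v\in\mathcal U_{D-1}$ be the composition of these maps, with $v$ the identity if $D=1$. Then $|\operatorname{Im}Rv(iy)|>a_\sigma$. By continuity, $|\operatorname{Im}Rv(iy')|=a_\sigma$ for some $y'\in(0,y)$. Choose a real $b$ so that $b+Rv(iy')$ is a pole of $\sigma$. Then $u=\sigma_b(Rv)\in\mathcal U_D$ is meromorphic on $S_{y_{D-1}}$ and has a pole at $iy'$.

At both ends of each closed substrip of $S_{y_{D-1}}$, the function $u$ is exponentially close to a real affine function. This follows by induction along the composition. If an inner map has nonzero asymptotic slope, apply Definition 2.1. If its slope is zero, it converges exponentially to a real point, where $\sigma$ is holomorphic.

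Consequently, in each closed substrip $\psi=u''$ decays exponentially at both ends and has finitely many poles. Let $h\in[y_D,y)$ be the least height of a pole.

*Step 4: the Fourier transform of $\psi$.* Write $\hat\psi(\xi)=\int\psi(t)e^{i\xi t}dt$. This function is real-analytic. Choose $\gamma>1$ with $(4\gamma-3/\gamma)h<y$. Shifting the contour gives
$$|\hat\psi(\xi)|+|\hat\psi'(\xi)|\le Ce^{-h|\xi|/\gamma}.\tag{3}$$
Shifting it slightly past height $h$ and collecting residues gives, as $\xi\to+\infty$,
$$\hat\psi(\xi)=\xi^qe^{-h\xi}\Bigl(\sum_lc_le^{ix_l\xi}+o(1)\Bigr).\tag{4}$$
Here $q\ge0$, the sum is finite and non-empty, the $x_l$ are distinct reals, and $c_l\neq0$.

For $1\le\lambda\le\gamma$, put $u_\lambda(t)=u(t/\lambda)$. The Fourier transform of $u_\lambda''$ is $\Psi_\lambda(\xi)=\lambda^{-1}\hat\psi(\lambda\xi)$. Define
$$Q(\xi)=\int_1^\gamma|\Psi_\lambda(\xi)|^2\,d\lambda .$$
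The function $Q$ is even and real-analytic. It is positive away from zero, because $\hat\psi$ has isolated zeros. Let $2J\ge0$ be its order of vanishing at zero.

The average of $|\sum_lc_le^{ix_l\lambda\xi}|^2$ over $\lambda\in[1,\gamma]$ tends to $\sum_l|c_l|^2$ as $\xi\to\infty$. So (4) gives $Q(\xi)\ge ce^{-2\gamma h|\xi|}$ for $|\xi|\ge1$. Together with (3), this shows that
$$A_\lambda(\xi)=(-i\xi)^{2J+2}\,\overline{\Psi_\lambda(\xi)}\big/Q(\xi)$$
is smooth, vanishes at zero, and satisfies
$$|A_\lambda(\xi)|+|A_\lambda'(\xi)|\le C(1+|\xi|)^{2J+2}e^{(4\gamma-3/\gamma)h|\xi|}.\tag{5}$$

*Step 5: building a flat network.* We use a version of Calderón's reproducing formula. Let
$$F_j(z)=\tanh\bigl(\pi z/(4y)\bigr)^j\,e^{-z^2},\qquad j=k+1+2J.$$
The hyperbolic tangent here has modulus at most $1$ on the closure of $S_y$. Hence $|\hat F_j|+|\hat F_j'|\le Ce^{-y|\xi|}$, uniformly in $j$.

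Define real functions $\nu_\lambda$ by $\hat\nu_\lambda=A_\lambda\hat F_j$. Then $\int\nu_\lambda=0$. By (5) and the choice of $\gamma$,
$$\|\nu_\lambda\|_{L^1}\le C\bigl(\|\hat\nu_\lambda\|_{L^2}+\|\hat\nu_\lambda'\|_{L^2}\bigr)\le C .$$
By (F1)–(F3), the restriction to $[-1,1]$ of
$$g(t)=\int_1^\gamma\!\!\int_{\mathbb R}\bigl[u_\lambda(t-s)-u_\lambda(-s)\bigr]\nu_\lambda(s)\,ds\,d\lambda$$
lies in $C\mathcal G$.

The Fourier transform of $g''$ is $\hat F_j\int_1^\gamma\Psi_\lambda A_\lambda\,d\lambda=(-i\xi)^{2J+2}\hat F_j$, so $g''=F_j^{(2J+2)}$. Moreover, $g(0)=0$. We also have $g'(t)\to0$ as $t\to\infty$, because $u_\lambda'$ is bounded and has a limit while $\int\nu_\lambda=0$. The function $F_j^{(2J)}$ has the same two properties, so $g=F_j^{(2J)}$.

Thus $g$ vanishes to order $k+1$ at zero. Its value $g(1)$ equals $\tanh(\pi/(4y))^j$ times a fixed nonzero polynomial in $j$. Therefore $\liminf r_k^{1/k}\ge\tanh(\pi/(4y))$. Let $y\downarrow y_D$. ∎

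### S4 Proofs of Theorems 5.2 and 5.3

**Proof of Theorem 5.2.** If $\log(2d)>\sqrt N$, then $d_N\ge c\log N$, and the claim follows from $\|\hat f_n-f_0\|_\infty\le2M$. We may therefore assume $\log(2d)\le\sqrt N$. We may also assume $H\ge1$.

We first bound the excess risk by the layer-by-layer argument of [BM02]. Let $H_i=H(Y_i)$, let $\epsilon_i$ be independent random signs, and put
$$\operatorname{Rad}(\mathcal U)=\mathbb E_\epsilon\sup_{u\in\mathcal U}\Bigl|\frac1n\sum_i\epsilon_iH_iu(X_i)\Bigr|,\qquad\bar H=\frac1n\Bigl(\sum_iH_i^2\Bigr)^{1/2}.$$
On both domains, $\operatorname{Rad}(\mathcal U_0)\le\bar H\sqrt{2\log(2d)}$.

Every input to a function $\sigma_b$ in the network lies in $[-B,B]$, where $B=R\Lambda^D$. On this interval,
$$\sigma_b(t)=\sigma_b(-B)+\sigma_b'(-B)(t+B)+\int_{-B}^B\sigma_b''(s)(t-s)_+\,ds,$$
and the coefficients are bounded uniformly in $b$. Since $H_i(t-s)_+=(H_it-H_is)_+$, the contraction principle [LT91, Theorem 4.12] gives
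$$\operatorname{Rad}(\mathcal U_l)\le C\bigl(\operatorname{Rad}(\mathcal U_{l-1})+\bar H\bigr).$$
Hence $\mathbb E\operatorname{Rad}(\mathcal F)\le C\sqrt{\log(2d)/n}$.

Next apply symmetrization, and then contraction with the $1$-Lipschitz maps $t\mapsto\varphi(Y_i,t/H_i)-\varphi(Y_i,0)$. This gives
$$c_\varphi\,\mathbb E\|\hat f_n-f_0\|_{L^2(P)}^2\le\mathbb E\,\mathcal E(\hat f_n)\le\frac2N+C\sqrt{\frac{\log(2d)}n}\le CN^{-1/4}.$$

Let $f=(\hat f_n-f_0)/(2M)\in\mathcal A(\rho,1)$ and $\delta=N^{-1/16}$. By Markov's inequality, $\|f\|_{L^1(P)}\le c_P\delta$ with probability at least $1-CN^{-1/8}$. On that event, Theorem 4.3 applies with $\mathfrak d\le4d_N+\log(1/\tau)$. On its complement, use $\|f\|_\infty\le1$. ∎

If $g$ attains (1), Taylor's theorem and Proposition 4.1 give $|g(t)|\le M(|t|/\rho)^{k+1}$. By (2) and Lemma S1,
$$\mathcal R_{\rm act}(n,d)\ge r_k\Bigl(1-M\sqrt n\,\Bigl(\frac{k+1}{\rho^2d}\Bigr)^{(k+1)/2}\Bigr)\qquad\text{for all }k\ge0.\tag{6}$$

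**Proof of Theorem 5.3.** The upper bound is Theorem 5.2 for least squares. For the lower bound it suffices to take $\kappa=0$. Theorem 4.4 and the monotonicity of $r_k$ then give $r_k\ge ce^{-Ck}$ for all $k$. Put $A=\log(4M^2n)\ge2$ and $x=\rho^2d/A$.

Suppose $x\ge e^2$, and take $k+1=\lceil A/\log x\rceil\le A$. Then
$$\bigl(\rho^2d/(k+1)\bigr)^{k+1}\ge x^{k+1}\ge4M^2n .$$
So (6) gives $\mathcal R_{\rm act}\ge r_k/2\ge ce^{-CA/\log x}$. This is the required bound, because $A\le C\log n$ and $d_n\le C\log x$.

Suppose instead $x<e^2$, so that $d_n\le C$. Lemma S1 with the constant function $g=1/(2\sqrt n)$ gives $\mathcal R_{\rm act}\ge1/(4\sqrt n)$, which suffices. ∎

### S5 Proof of Theorem 5.4

Part (b) is (6) with $k+1$ in place of $k$. For part (a), $\Omega$ is the ball, and constants may also depend on $k$ and $\alpha$.

#### Upper bound

*Step 1: recovery from derivatives.* This is the duality argument of optimal recovery; see [Don94]. Give the linear span of $\mathcal G$ the norm whose unit ball is $\mathcal G$. On the subspace where $g(0)=\dots=g^{(k)}(0)=0$, the functional $g\mapsto g(1)$ has norm $r_k$. Extend it to the whole span with the same norm.

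The difference between $g(1)$ and this extension vanishes on the subspace, so it equals $\sum_{j\le k}p_jg^{(j)}(0)$ for some numbers $p_j$ independent of $d$. By (F2),
$$\Bigl|f(x)-\sum_{j=0}^kp_j\,\partial_x^jf(0)\Bigr|\le r_k\qquad(f\in\mathcal F,\ x\in\Omega).\tag{7}$$

*Step 2: the estimator.* Let $q(y)=\binom{d/2+k}{k}(1-|y|^2)^k$. This is a probability density with respect to the uniform distribution on $\Omega$. Define
$$K_j(x,y)=(-1)^j\frac{\partial^j}{\partial t^j}\,q(y+tx)\Big|_{t=0},\qquad\hat f(x)=\frac1n\sum_{i=1}^nY_i\sum_{j=0}^kp_jK_j(x,X_i).$$
The kernel depends only on $|x|^2$, $|y|^2$ and $x\cdot y$, which gives the operation count.

*Step 3: bias.* Let $Z$ have density $q$. Derivatives of $q$ of order less than $k$ vanish on the sphere, so integration by parts gives
$$\mathbb E[YK_j(x,X)]=\mathbb E\,\partial_x^jf_0(Z).$$
By rotation invariance, $\mathbb E|w\cdot Z|\le d^{-1/2}$ for $|w|\le1$. Lemma S3 then gives $|\mathbb Ef_0(\zeta x+Z)-f_0(\zeta x)|\le\Lambda^Dd^{-1/2}$ for $|\zeta|<\rho$. By Cauchy's estimates,
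$$|\mathbb E\,\partial_x^jf_0(Z)-\partial_x^jf_0(0)|\le Cd^{-1/2}.$$
Combined with (7), this yields $\|\mathbb E\hat f-f_0\|_\infty\le r_k+Cd^{-1/2}$.

*Step 4: stochastic error.* Put $V=d(1-|X|^2)$ and $S=\sqrt d\,x\cdot X$. All moments of $V$ and $S$ are bounded uniformly in $d$ and $x\in\Omega$; for example, $\mathbb EV^l\le2^ll!$.

Expanding $q(y+tx)$ shows that $K_j(x,y)$ is a linear combination, with bounded coefficients, of the terms
$$d^k(1-|y|^2)^{k-i_1-i_2}(x\cdot y)^{i_1}|x|^{2i_2},\qquad i_1+2i_2=j.$$
Therefore, with $W=(1+|Y|)(1+V)^k$,
$$|YK_j(x,X)|\le Cd^{j/2}W(1+|S|)^j\le Cd^kW,\qquad\mathbb E\bigl(YK_j(x,X)\bigr)^2\le Cd^k .$$

Fix $0<\epsilon<\alpha-k-1$, and split each summand according to whether $W_i\le d^\epsilon$. The terms with $W_i>d^\epsilon$ contribute at most $Cd^k\,\mathbb E[W\mathbf 1_{W>d^\epsilon}]$ to $\mathbb E\|\hat f-\mathbb E\hat f\|_\infty$. This tends to zero, since all moments of $W$ are uniformly bounded.

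For each $j$, the remaining centered sum is a homogeneous polynomial of degree $j$ in $x$. By Kellogg's inequality [Kel28], its gradient on the ball is bounded by $j$ times its supremum. Its supremum is therefore at most twice its maximum over a $1/(2k)$-net, which may be taken to have at most $(4k+1)^d$ points. Bernstein's inequality and a union bound give
$$\mathbb E\|\hat f-\mathbb E\hat f\|_\infty\le C\Bigl(\sqrt{d^{k+1}/n}+d^{k+1+\epsilon}/n\Bigr)+o(1)\to0,$$
uniformly in $f_0\in\mathcal F$. Hence $\limsup\mathcal R(n,d)\le r_k$.

#### Lower bound

A two-point argument is not enough here, because the sample is large enough to detect a flat ridge function in a known direction. We hide both its sign and its direction.

*Step 1: the profile.* Let $T$ be one coordinate of a uniform point of the ball, and let $g^\circ$ attain (1). Choose $b_0$ with $\sigma'(b_0)\ne0$, and let $e$ be the odd part of the $D$-fold composition of $\sigma_{b_0}(R\,\cdot)$. Then $e\in\mathcal G$ and $e'(0)\ne0$, so $|\mathbb E[Te(T)]|\ge c/d$ for large $d$. Put
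$$c_0=\mathbb Eg^\circ(T),\qquad c_1=\frac{\mathbb E[Tg^\circ(T)]}{\mathbb E[Te(T)]},\qquad g=\frac{g^\circ-c_0-c_1e}{1+|c_0|+|c_1|}\in\mathcal G.$$
Since $|g^\circ(t)|\le C|t|^{k+1}$, we have $c_0=O(d^{-(k+1)/2})$ and $c_1=O(d^{-k/2})$. It follows that
$$g(1)\to r_k,\qquad\mathbb Eg(T)=\mathbb E[Tg(T)]=0,\qquad\mathbb Eg(T)^4\le Cd^{-2(k+1)}.\tag{8}$$

Draw $w$ uniformly from the unit sphere. Let $\mathbb P_\pm$ be the joint law of $w$ and the data when $f_0=\pm g_w$, and let $\mathbb P_0$ be the joint law when $f_0=0$. Write $\bar P_\pm$ and $\bar P_0$ for the marginal laws of the data.

*Step 2: the sign cannot be detected.* A uniform point of the ball has the law of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$. Let $\gamma_j$ be the coefficients of $g$ in the orthonormal polynomials of $T$. The Funk–Hecke formula and Laplace's integral representation [AH12, Chapter 2] give, for unit vectors $w,w'$ with $s=w\cdot w'$,
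$$\mathbb E[g_w(X)g_{w'}(X)]=\sum_j\gamma_j^2\ \mathbb E\bigl(s+i\sqrt{1-s^2}\,T'\bigr)^j .$$
Here $T'$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{d+1}$.

By (8), $\gamma_0=\gamma_1=0$. For $j\ge2$, the last expectation has modulus at most $s^2+\mathbb ET'^2\le s^2+1/d$. Using (8) and the inequality $e^u\le1+u+Cu^2$ for bounded $u$, we get
$$\mathbb E\,e^{g_w(X)g_{w'}(X)}\le1+Cd^{-(k+1)}(s^2+1/d).$$
Taking $w$ and $w'$ independent and uniform gives
$$1+\chi^2(\bar P_\pm,\bar P_0)=\mathbb E_{w,w'}\Bigl(\mathbb E_Xe^{g_w(X)g_{w'}(X)}\Bigr)^n\le\mathbb E\exp\Bigl(\frac{Cn}{d^{k+2}}(ds^2+1)\Bigr)\to1 .$$
The limit holds because $n/d^{k+2}\to0$ and the moments of $ds^2$ are at most those of a $\chi^2_1$ variable. Hence $\mathrm{TV}(\bar P_+,\bar P_-)\to0$.

*Step 3: the estimator cannot single out $w$.* Let $\hat f$ be any estimator, clipped to $[-M,M]$. Replace it by
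$$\tilde f(x)=\inf_y\bigl\{\hat f(y)+\Lambda^D|x-y|\bigr\},$$
where $y$ runs over a countable dense subset of $\Omega$. Then $\tilde f$ is $\Lambda^D$-Lipschitz and bounded by $M$. Moreover, $\|\tilde f-f\|_\infty\le\|\hat f-f\|_\infty$ for every $\Lambda^D$-Lipschitz $f$.

Let $\bar f$ be the average of $\tilde f$ over the unit sphere. It depends only on the data. Under $\mathbb P_0$, the direction $w$ is independent of the data, so concentration on the sphere [Led01] gives
$$\mathbb E_0\,e^{\lambda(\tilde f(w)-\bar f)}\le e^{C\lambda^2/d}\qquad(\lambda\in\mathbb R).$$
Also, $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)=\frac n2\,\mathbb Eg(T)^2\le Cn/d^{k+1}$. The Donsker–Varadhan inequality now yields
$$\bigl|\mathbb E_\pm[\tilde f(w)-\bar f]\bigr|\le\inf_{\lambda>0}\Bigl(\frac{Cn}{\lambda d^{k+1}}+\frac{C\lambda}d\Bigr)\le C\sqrt{\frac n{d^{k+2}}}\to0 .$$

*Step 4: conclusion.* Evaluating the error at $x=w$ gives
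$$\begin{aligned}
\tfrac12\bigl(\mathbb E_+\|\tilde f-g_w\|_\infty+\mathbb E_-\|\tilde f+g_w\|_\infty\bigr)
&\ge g(1)-\tfrac12\bigl(\mathbb E_+\tilde f(w)-\mathbb E_-\tilde f(w)\bigr)\\
&\ge g(1)-\tfrac12\bigl(\mathbb E_+\bar f-\mathbb E_-\bar f\bigr)-o(1)\\
&\ge g(1)-M\,\mathrm{TV}(\bar P_+,\bar P_-)-o(1).
\end{aligned}$$
The last expression tends to $r_k$, uniformly over estimators. Hence $\liminf\mathcal R(n,d)\ge r_k$. ∎

## References

- [AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- [BG73] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 1973.
- [BGV23] J. Berner, P. Grohs and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. *ICLR*, 2023. arXiv:2205.13531.
- [BM02] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* 3, 2002.
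- [DLLX26] Y. Ding, R. Li, J. Liu and L. Xue. Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599, 2026.
- [DM23] K. Dong and T. Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. *COLT*, 2023. arXiv:2305.00322.
- [DoM21] B. Doerr and S. Mayer. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. *J. Complexity* 63, 2021.
- [Don94] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- [Ima23] M. Imaizumi. Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv:2307.04042, 2023.
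- [Kel28] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27, 1928.
- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- [MUV15] S. Mayer, T. Ullrich and J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* 42, 2015.
- [NSV03] F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.* 133, 2003.
- [Pen26] J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.
- [SZ24] J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30, 2024.
- [Vyb14] J. Vybíral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *J. Complexity* 30, 2014.
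- [ZMR22] T. Zaitseva, Yu. Malykhin and K. Ryutin. Recovery of regular ridge functions on the ball. *Constr. Approx.* 56, 2022. arXiv:2102.13203.
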